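\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label={\normalfont\roman*)}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Iterative Multiplicative Filters Locate Smooth Edges at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how accurately an iterated multiplicative filter recovers a partition from noisy and incomplete data. The filter is the scheme of {\AA}str\"om, Petra, Schmitzer and Schn\"orr in the form given by Bergmann, Fitschen, Persch and Steidl, including the projection onto the $\varepsilon$ probability simplex. It uses two fixed round windows and starts at the barycenter. It neither estimates edge directions nor solves a global optimization problem. We prove that, on a sufficiently fine grid, it labels every disc of radius $R$ inside a segment correctly up to a boundary layer of width $O(q^{2/3}R^{-1/3})$, where $q$ is the number of pixels needed to identify one label reliably. This order is minimax optimal. For $m$ effective samples it gives the rate $m^{-2/3}$, up to a logarithm, that is known from wedgelets. A single averaging step gives only $m^{-1/2}$. The number of labels and the metric space of the features are arbitrary. The key step shows that noise cannot pin an edge at a wrong position. It yields the same guarantee for Besag's iterated conditional modes. A cascade of filters handles corners, junctions and unknown curvature.
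\end{abstract}

\section{Introduction}

Supervised labeling assigns one of $K$ labels to each pixel, given an observed feature at the pixel and a prior feature for each label. Since features are noisy and often missing, a useful method has to pool them over neighborhoods. Pooling cleans the interior of the segments, but it displaces their edges. The accuracy of a method is therefore decided at the edges.

{\AA}str\"om, Petra, Schmitzer and Schn\"orr \cite{APSS} proposed to pool by repeated geometric averaging of label probabilities. Bergmann, Fitschen, Persch and Steidl \cite{BFPS} rewrote this scheme as a multiplicative filter. They showed that it typically ends in a constant labeling unless the probabilities are kept above some $\varepsilon>0$. With this bound they obtained good results even when $95\%$ of the pixels were missing. They left open the analysis for $\varepsilon>0$, the role of $\varepsilon$, and the link to variational problems. For the continuous-time assignment flow, convergence to labelings was later proved in \cite{ZZS}. None of these results says how far the computed labeling is from the true one.

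There is a classical benchmark for this question. From $m$ samples in the unit square, an edge of bounded curvature can be located to within $(\log m/m)^{2/3}$, and not better \cite{KT}. Estimators that attain the exponent $2/3$ fit a family of curves or sets to the data \cite{KT,MT,SM,KO}, or use dictionaries of oriented elements \cite{Don,CD}. The reason is that the decisive samples lie in a box of size about $m^{-1/3}\times m^{-2/3}$ which is aligned with the unknown edge.

Filters with round windows have fared worse. In denoising, one median filter is no better than a linear one, and two median filters improve the rate without reaching the optimal one \cite{AD}. Nonlocal means is suboptimal at smooth edges \cite{MNB1,ASW}, and the known remedy is to use oriented patches \cite{MNB2}. For total variation denoising see \cite{HR,Zha}. Arias-Castro and Donoho \cite{AD} pointed to the analysis of indefinitely iterated nonlinear filters as a challenge.

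In this paper we carry out such an analysis for the multiplicative filter and show that it attains the benchmark. Theorem~\ref{thm:main} gives a bound with absolute constants that is sharp in the sampling rate, the noise level, the curvature and the logarithm. It shows that $\log(1/\varepsilon)$ sets the radius of curvature which the filter resolves. To our knowledge this is the first minimax guarantee for an assignment scheme. We also know of no earlier one for a local isotropic iteration at edges of bounded curvature. We treat the version of the filter that keeps the data factor in every step \cite[Section~3]{BFPS}. The version without this factor is not covered.

The difficulty is that the filter is a local method for a nonconvex problem, so an edge could get stuck in the noise. We show that a wrongly placed edge behaves like an elastic string, which averages the data along itself and keeps moving. Several tools come from elsewhere. Comparison with fronts is standard for threshold dynamics \cite{BG} and for driven elastic systems \cite{Mid}, where it is also customary to pull the front by a weak spring. Pinning of interfaces in random media is studied in \cite{CDL,DDS}. We integrate noise along a data-dependent curve by an elementary form of the nonlinear Young integral \cite{CG}. The cascade follows Lepski's principle \cite{Lep}.

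The paper is organized as follows. Section~\ref{sec:mf} describes the filter and states the main result, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:potts} relates the filter to the Potts model. Lower bounds and images with junctions are the subject of Section~\ref{sec:ex}. Section~\ref{sec:concl} lists open questions.

\section{Multiplicative Filtering of Noisy and Incomplete Data}\label{sec:mf}

\subsection{Basic Algorithm}

Let $\cG\coloneqq(\mathbb Z/N\mathbb Z)^2$ be the periodic grid with $n=N^2$ pixels, regarded as a subset of the flat torus. By $B(z,t)$ we denote an open disc, or the set of pixels in it, and by $Q_j$ the unit square centered at $j$. Features $f_j$ in a metric space are observed for $j\in\cV\subseteq\cG$. The metric is scaled so that the priors $f_1^*,\dots,f_K^*$, $K\ge2$, have mutual distances at most $1$. As in \cite{BFPS} we set
\[
d_{j,k}\coloneqq\dist(f_j,f_k^*)\quad\text{for }j\in\cV,\qquad d_{j,k}\coloneqq0\quad\text{for }j\notin\cV .
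\]
Let $\psi(x)\coloneqq\frac4\pi(1-|x|^2)_+^3$ and $\psi_h(x)\coloneqq h^{-2}\psi(x/h)$. For two radii $b$ and $h$ we use the weights
\[
\alpha_{i,j}\coloneqq\int_{Q_j}\psi_b(i-x)\,dx,\qquad \rho_{i,j}\coloneqq\int_{Q_j}\psi_h(i-x)\,dx .
\]
Both form symmetric stochastic matrices, and we write $P\coloneqq(\rho_{i,j})$. With a scale factor $\beta>0$ put
\[
\bar d_{i,k}\coloneqq\sum_j\alpha_{i,j}d_{j,k},\qquad A_{i,k}\coloneqq\exp(-\beta\bar d_{i,k}).
\]

\begin{algorithm}[ht]
\caption{Multiplicative Filtering with Data Factor}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $A$, $P$, $\varepsilon\in(0,1/K)$, and $W^{(0)}_{i,k}\coloneqq1/K$
\For{$r=0,1,\dots$ and all $i,k$}
\State 1. $U_{i,k}\coloneqq A_{i,k}\,W^{(r)}_{i,k}\prod_j\bigl(W^{(r)}_{j,k}\bigr)^{\rho_{i,j}}$
\State 2. $W^{(r+1)}_{i,k}\coloneqq\max\{\varepsilon,c_iU_{i,k}\}$, with $c_i>0$ such that $\sum_kW^{(r+1)}_{i,k}=1$
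\EndFor
\end{algorithmic}
\end{algorithm}

Step 1 of Algorithm~\ref{alg} is the update of \cite{APSS}, with separate weights $\alpha$ and $\rho$ as in \cite{BFPS}. Step 2 is the Kullback--Leibler projection onto the $\varepsilon$ probability simplex \cite[Section~2.3]{BFPS}. The vertex $v_k$ of this simplex has the entry $1-(K-1)\varepsilon$ in position $k$ and $\varepsilon$ elsewhere. The parameters $\varepsilon$ and $\beta$ will enter only through
\[
\lambda\coloneqq\frac1\beta\log\frac{1-(K-1)\varepsilon}{\varepsilon}.
\]
So one may fix either of them, e.g., $\varepsilon=10^{-10}$, and tune the other.

For $K\ge3$ the iteration is not order preserving. However, the lead of one label over all others satisfies a scalar inequality which is.

\begin{lemma}\label{lem:comp}
Fix $k$ and let $u_i^{(r)}\coloneqq\beta^{-1}\min_{l\ne k}\log(W^{(r)}_{i,k}/W^{(r)}_{i,l})$. Then $|u_i^{(r)}|\le\lambda$, and $u_i^{(r)}=\lambda$ holds if and only if $W_i^{(r)}=v_k$. Moreover,
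\[
u_i^{(r+1)}\ge\min\Bigl\{\lambda,\ \min_{l\neq k}(\bar d_{i,l}-\bar d_{i,k})+u_i^{(r)}+(Pu^{(r)})_i\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first claims follow from $\varepsilon\le W^{(r)}_{i,l}\le1-(K-1)\varepsilon$. Let $l\ne k$ maximize $W^{(r+1)}_{i,l}$. If this entry equals $\varepsilon$, then $u_i^{(r+1)}=\lambda$. Otherwise it equals $c_iU_{i,l}$, while $W^{(r+1)}_{i,k}\ge c_iU_{i,k}$. Hence $u_i^{(r+1)}\ge\beta^{-1}\log(U_{i,k}/U_{i,l})$, and Step 1 gives the inequality.
\end{proof}

\subsection{Data Model and Main Result}

Let $\ell^*\colon\cG\to\{1,\dots,K\}$ be the true labeling. Each pixel belongs to $\cV$ with probability $p\in(0,1]$. These events and the random features $f_j$ are all independent. The \emph{margin} at pixel $j$ is
\[
M_j\coloneqq\min_{l\ne\ell^*(j)}\dist(f_j,f_l^*)-\dist(f_j,f^*_{\ell^*(j)}).
\]
By the triangle inequality $|M_j|\le1$, whatever the noise is. Our only assumption on the noise is that
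\begin{equation}\label{margin}
\EE M_j\ge\mu>0\qquad\text{for all }j .
\end{equation}
For $K=2$ this says that the correct prior is the closer one on average. We set
\[
\nu\coloneqq p\mu,\qquad q\coloneqq\frac{\log n}{p\mu^2}.
\]
Thus $\nu$ is the signal per pixel, and a vote among a large multiple of $q$ pixels of one segment is correct with high probability.

The \emph{core} $\cC(R,w)$ is the union of the sets $B(z,R-w)$ over all discs $B(z,R)$ on which $\ell^*$ is constant. If each edge can be touched from both sides by discs of radius $R$ inside the segments, then the core contains every pixel at distance more than $w$ from the edges.

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa,\Lambda,X_0>0$ with the following property. Assume \eqref{margin}, let $X_0\sqrt q\le R\le\min\{q,N/4\}$, and choose
\begin{equation}\label{par}
h=\Lambda\sqrt q,\qquad b=\Lambda q^{2/3}R^{-1/3},\qquad\lambda=\kappa\nu R/h .
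\end{equation}
Then, with probability at least $1-n^{-2}$, the iterates of Algorithm~\ref{alg} satisfy
\[
W_i^{(r)}=v_{\ell^*(i)}\qquad\text{for all }i\in\cC(R,5b)\text{ and all }r\ge R^3 .
\]
\end{theorem}

Nothing is assumed about the shape of the segments. Let $m\coloneqq p\mu^2n$ be the effective sample size. For $R$ proportional to $N$, the relative width of the uncertain layer is $5b/N\asymp(\log n/m)^{2/3}$. This is much smaller than the relative size $h/N\asymp(\log n/m)^{1/2}$ of the averaging window. The restriction $R\le q$ is an effect of the grid and is removed in Remark~\ref{rem:ext}.

\begin{remark}
The following heuristic explains \eqref{par}. The data push a misplaced edge with a force $\nu$ per pixel. The averaging resists with a force $\lambda h$ times the curvature. By the choice of $\lambda$ the data win up to curvature $1/R$. An edge with this stiffness deviates by about $b$ from its tangent over the length $\sqrt{Rb}$. It therefore feels the data averaged over an aligned box of area $b\sqrt{Rb}$, and $b$ is chosen so that this area is a large multiple of $q$.
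\end{remark}

\section{Error Analysis for $\varepsilon>0$}\label{sec:proof}

We choose a small $\kappa$, an auxiliary small $\delta$, a large $\Lambda$ and a large $X_0$, in this order. The letter $C$ and the constants hidden in $O$ and $\asymp$ are absolute and do not depend on these four numbers. Let $X\coloneqq R/\sqrt q\ge X_0$ and
\[
Z\coloneqq\int_\RR\psi_h(s,0)\,ds,\qquad\varphi(s)\coloneqq\frac{\psi_h(s,0)}Z,\qquad V\coloneqq\frac12\int_\RR s^2\varphi(s)\,ds ,
\]
\[
\gamma\coloneqq2\lambda Z,\qquad L\coloneqq(2b\gamma V/\nu)^{1/2}.
\]
Since $Z\asymp1/h$ and $V\asymp h^2$, we get from \eqref{par} that
\begin{equation}\label{rel}
\gamma\asymp\frac{\kappa\nu R}{h^2},\qquad Rb^3=\Lambda^3q^2,\qquad L\asymp\sqrt{\kappa Rb},\qquad bL\asymp\kappa^{1/2}\Lambda^{3/2}q .
\end{equation}
In units of $\sqrt q$ the lengths $b,h,L,R$ are of order $\Lambda X^{-1/3}$, $\Lambda$, $\sqrt{\kappa\Lambda}X^{1/3}$, $X$. Also $b\ge\Lambda q^{1/3}$. So we may assume
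\[
4\le b\le\sqrt q\le h\le L\le R/100,\qquad bL\ge q .
\]

Given a center $z$ and a radius $t\in[R/2,R]$, we use the coordinates
\[
x(y,s)\coloneqq z+(t+y)\bigl(\cos(s/t),\sin(s/t)\bigr),\qquad y\ge-t .
\]
Functions of $s$ are regarded as $2\pi t$-periodic functions on $\RR$. For such a function we define
\[
[F]\coloneqq\sup\Bigl\{\frac1L\Bigl|\int_IF\,ds\Bigr|:\ I\text{ an interval of length at most }L\Bigr\}.
\]

\subsection{Estimates of the Noise}

Let $\xi_j$ be the indicator of $j\in\cV$ and $Y_j\coloneqq\xi_jM_j-p\,\EE M_j$. The \emph{noise field} is the $C^2$ function
\[
\zeta(x)\coloneqq\sum_jY_j\int_{Q_j}\psi_b(x-x')\,dx' .
\]
We write $\zeta(y,s)\coloneqq\zeta(x(y,s))$ for $|y|\le b$, and we put $\zeta(y,s)\coloneqq\zeta(\pm b,s)$ for $\pm y>b$. If $\ell^*=k$ on $B(z,R)$, then \eqref{margin} gives
\begin{equation}\label{mean}
\min_{l\ne k}(\bar d_{i,l}-\bar d_{i,k})\ge\sum_j\alpha_{i,j}\xi_jM_j\ge a_i\coloneqq\nu+\zeta(i)\qquad\text{for }i\in B(z,R-2b).
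\end{equation}

\begin{lemma}\label{lem:noise}
Let $\Theta\coloneqq C_1\nu(\sqrt q/b+\mu q/b^2)$ with a suitable absolute constant $C_1\ge1$. If $\Lambda$ is large in terms of $\kappa$ and $\delta$, then $\Theta\le\delta\gamma b$. Further, with probability at least $1-n^{-2}$ the following holds for all $z$ and $t$:
\begin{enumerate}
\item $|\zeta|+b|\nabla\zeta|\le\Theta$ everywhere, and $(Pa)_i\ge\nu/2$ for all $i$.
\item $[\zeta(y,\cdot)]+b\,[\partial_y\zeta(y,\cdot)]\le\delta\nu$ for all $|y|\le b$.
\item $\Theta\,[\omega]\le\delta\gamma\nu$, where $\omega(s)\coloneqq\max_{|y|\le b}|\partial_y\zeta(y,s)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{rel} we have
\begin{equation}\label{spike}
\frac{\Theta}{\gamma b}\le\frac{C}{\kappa\Lambda}\Bigl(\frac b{\sqrt q}+\mu\Bigr),
\end{equation}
which gives the first claim.

The $Y_j$ are independent and centered, with $|Y_j|\le\xi_j+p$ and $\EE Y_j^2\le p$. Consider coefficients $c_j$ with $|c_j|\le C/D$, of which at most $CD$ are nonzero. By Bernstein's inequality,
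\begin{equation}\label{bern}
\Bigl|\sum_jc_jY_j\Bigr|\le C\Bigl(\sqrt{\frac{p\log n}D}+\frac{\log n}D\Bigr)=C\nu\Bigl(\sqrt{\frac qD}+\frac{\mu q}D\Bigr)
\end{equation}
fails with probability at most $n^{-B}$. Here $B$ is any fixed exponent, on which $C$ depends. We apply this
\begin{itemize}
\item[--] with $D=b^2$ to $\zeta(x)$ and to the components of $b\nabla\zeta(x)$;
\item[--] with $D=h^2$ to $\sum_j\rho_{i,j}\zeta(j)$;
\item[--] with $D=bL$ to $L^{-1}\int_I\zeta(y,s)\,ds$ and $bL^{-1}\int_I\partial_y\zeta(y,s)\,ds$.
\end{itemize}
In the last case, only the $O(bL)$ pixels within distance $2b$ of the arc contribute, and each does so on a piece of length $O(b)$.

These quantities depend on at most six real parameters of size $O(N)$, with Lipschitz constants bounded by a power of $n$. Moreover $\nu\ge1/q\ge1/n$. A union bound over a net with $n^C$ points therefore makes \eqref{bern} hold for all parameters at once. This proves i) and ii), since $h^2/q$ and $bL/q$ are large.

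For iii) note that $pbL\ge pq\ge\log n$. By Chernoff's bound and the same net, each arc $x(0,I)$ with $|I|\le L$ has at most $CpbL$ observed pixels within distance $3b$. Since
\[
b\,\omega(s)\le Cb^{-2}\sum_{|j-x(0,s)|\le3b}(\xi_j+p),
\]
we obtain $b[\omega]\le Cp$. By i) also $b[\omega]\le\Theta$. If $\mu\ge b/\sqrt q$, we combine the first bound with \eqref{spike}. Otherwise $\Theta\le2C_1\nu\sqrt q/b$, and we combine the second bound with \eqref{spike}. In both cases $\Theta[\omega]/\gamma\le C\nu/(\kappa\Lambda)$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:noise}. The rest of the proof is deterministic.

\subsection{Absence of Pinning}

A \emph{front} is a periodic function $g$. It describes the set of pixels
\[
S(g)\coloneqq\{x(y,s)\in\cG:\ y\le g(s)\}.
\]
For a set $S$, let $\chi_S$ be $1$ on $S$ and $-1$ elsewhere. The first lemma shows that the averaging acts on fronts like a linear elastic force.

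\begin{lemma}\label{lem:field}
If $\kappa$ is small, then every front $g$ with $|g|\le b/2$ and Lipschitz constant at most $1/2$ satisfies, at each pixel $i=x(y,s)$,
\[
\lambda(P\chi_{S(g)})_i\ge
\begin{cases}
\gamma\bigl((\varphi*g)(s)-y\bigr)-\nu/8&\text{if }|y|\le b,\\
\gamma b/2-\nu/8&\text{if }y<-b .
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $E\coloneqq\{x(y,s):y\le g(s)-2\}$. If $x(y',s')$ is a pixel nearest to $x(y,s)\in E$, then $y'\le y+1$, and either $y\le-b$ or $|s-s'|\le2$. In both cases $y'\le g(s')$. So the squares $Q_j$, $j\in S(g)$, cover $E$, and $(P\chi_{S(g)})_i\ge(\psi_h*\chi_E)(i)$.

Let $x=x(y,s)$ with $|y|\le b$, and let $B\coloneqq B(z,t+y)$. Then
\[
(\psi_h*\chi_E)(x)=(\psi_h*\chi_B)(x)+2\int_{s-\pi t}^{s+\pi t}\int_y^{g(s')-2}\psi_h\bigl(x-x(y',s')\bigr)\Bigl(1+\frac{y'}t\Bigr)dy'\,ds' .
\]
Within distance $h$ of $x$, the disc $B$ differs from a half-plane through $x$ by a set of area $O(h^3/R)$. Hence the first term is $O(h/R)$. In the second term only $|s-s'|\le2h$ contributes, and there
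\[
|x-x(y',s')|^2=(s-s')^2+O\bigl(b^2+h^2b/R+h^4/R^2\bigr).
\]
Since $\psi$ is a Lipschitz function of $|x|^2$, the integrand equals
\[
\psi_h(s-s',0)+O\bigl(h^{-2}(b^2/h^2+b/R+h^2/R^2)\bigr).
\]
The domain of integration has area $O(bh)$. Consequently
\[
\lambda(\psi_h*\chi_E)(x)\ge\gamma\bigl((\varphi*g)(s)-y\bigr)-2\gamma-C\lambda\Bigl(\frac hR+\frac{b^3}{h^3}\Bigr).
\]
Now $\lambda h/R=\kappa\nu$ and $\lambda b^3/h^3=\kappa\nu/\Lambda$. Further $\gamma\le C\kappa\nu$, because $R\le q$. So the error is at most $C\kappa\nu\le\nu/8$.

For $y<-b$ we use $E\supseteq B'\coloneqq B(z,t-b/2-2)$. The convolution $\psi_h*\chi_{B'}$ is radially nonincreasing about $z$. It remains to apply the last display with $g\equiv-b/2$ and $y=-b$.
\end{proof}

Next we attach the front to a level $\tau\in\RR$ by a weak spring and consider the equilibria
\begin{equation}\label{front}
\gamma(g-\varphi*g)(s)+\frac{\nu}{2b}\bigl(g(s)-\tau\bigr)=\zeta(g(s),s).
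\end{equation}
The noise can be much larger than $\nu$, and it is evaluated on a curve that depends on the noise itself. Nevertheless it cannot hold \emph{any} equilibrium away from $\tau$. This is the central estimate.

\begin{lemma}\label{lem:apriori}
If $\delta$ is small, then every continuous periodic solution of \eqref{front} satisfies $\|g-\tau\|_\infty\le b/10$.
\end{lemma}

\begin{proof}
Let $e\coloneqq g-\varphi*g$. At a maximum of $g$ we have $e\ge0$, and at a minimum $e\le0$. So \eqref{front} gives $\frac\nu{2b}\|g-\tau\|_\infty\le\Theta$, and then $\gamma\|e\|_\infty\le2\Theta$.

1. We first pass to a differential equation. The Fourier transform $\hat\varphi$ is even and analytic. It satisfies $1-\hat\varphi(\eta)=V\eta^2+O(\eta^4)$ and $\hat\varphi(\eta)<1$ for real $\eta\ne0$. Moreover $\hat\varphi\in H^1(\RR)$, and it vanishes at infinity. Therefore
\[
\hat\Gamma(\eta)\coloneqq\frac1{1-\hat\varphi(\eta)}-1-\frac1{V\eta^2}
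\]
has a removable singularity at $0$ and belongs to $H^1(\RR)$. Hence it is the Fourier transform of some $\Gamma\in L^1(\RR)$. By scaling, $\|\Gamma\|_1$ does not depend on $h$.

Put $\tilde g\coloneqq g-e-\Gamma*e$. Comparing Fourier coefficients shows $-V\tilde g''=e$. Also
\begin{equation}\label{close}
\|g-\tilde g\|_\infty\le C\Theta/\gamma\le C\delta b .
\end{equation}
After multiplication by $2b/\nu$, equation \eqref{front} becomes
\[
-L^2\tilde g''+\tilde g-\tau=F\coloneqq\frac{2b}\nu\,\zeta(g(\cdot),\cdot)+\tilde g-g .
\]
Thus $\tilde g-\tau=\frac1{2L}\exp(-|\cdot|/L)*F$. The integral of $F$ over an interval of length $s$ is at most $(L+s)[F]$ in modulus. Integration by parts on both half-lines therefore yields
\begin{equation}\label{ode}
\|\tilde g-\tau\|_\infty\le2[F],\qquad L\|\tilde g'\|_\infty\le2[F].
\end{equation}

2. We now estimate the noise along $\tilde g$. Let $\bar g$ be $\tilde g$ truncated to $[-b,b]$, so that $\zeta(\tilde g(s),s)=\zeta(\bar g(s),s)$ and $|\bar g'|\le|\tilde g'|$. For $I=[s_0,s_1]$ with $|I|\le L$, let $\Psi(y,s)\coloneqq\int_{s_0}^s\zeta(y,s')\,ds'$. The chain rule gives
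\[
\int_I\zeta(\bar g(s),s)\,ds=\Psi(\bar g(s_1),s_1)-\int_I\partial_y\Psi(\bar g(s),s)\,\bar g'(s)\,ds .
\]
By Lemma~\ref{lem:noise} ii) we have $|\Psi|\le\delta\nu L$ and $|\partial_y\Psi|\le\delta\nu L/b$. Hence
\[
[\zeta(\tilde g(\cdot),\cdot)]\le\delta\nu\bigl(1+L\|\tilde g'\|_\infty/b\bigr).
\]
Further, \eqref{close} and Lemma~\ref{lem:noise} iii) give
\[
[\zeta(g(\cdot),\cdot)-\zeta(\tilde g(\cdot),\cdot)]\le C\Theta[\omega]/\gamma\le C\delta\nu .
\]

3. Together with \eqref{close} and \eqref{ode}, these bounds imply $[F]\le C\delta b+4\delta[F]$. So $[F]\le C\delta b$ for $\delta\le1/8$. Using \eqref{close} and \eqref{ode} once more, we get $\|g-\tau\|_\infty\le C\delta b$.
\end{proof}

For a fixed center $z$ and $S\subseteq\cG$ we define
\[
\Phi(S)\coloneqq\{i\in B(z,R-3b):\ a_i+\lambda(P\chi_S)_i\ge\nu/2\}.
\]
These are the pixels that are pushed towards the label of $S$, whatever the labels outside $S$ are. The map $\Phi$ preserves inclusions.

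\begin{lemma}\label{lem:grow}
There is a set $S_0\subseteq B(z,R/2)$ with $S_0\subseteq\Phi(S_0)$. The sets $S_{j+1}\coloneqq\Phi(S_j)$ increase and become constant after at most $4R^2$ steps. Their limit $S_\infty$ contains $B(z,R-5b)$.
\end{lemma}

\begin{proof}
Fix $t\in[R/2,R-4b]$. For a bounded front $g$, let $(T_\tau g)(s)$ be the solution $y$ of
\begin{equation}\label{T}
\gamma\bigl(y-(\varphi*g)(s)\bigr)+\frac\nu{2b}(y-\tau)=\zeta(y,s).
\end{equation}
Since $|\partial_y\zeta|\le\Theta/b\le\delta\gamma$, the solution is unique and depends continuously on $s$. It is nondecreasing in $g$ and in $\tau$. The fixed points of $T_\tau$ are the solutions of \eqref{front}.

The map $T_\tau$ does not decrease the constant front $\tau-2b\Theta/\nu$, and it does not increase the constant front $\tau+2b\Theta/\nu$. By monotone iteration and dominated convergence, $T_{-b/4}$ has a fixed point $g_0$. In the same way, the fronts $g_{j+1}\coloneqq T_{b/4}\,g_j$ increase pointwise to a fixed point $g_\infty$ of $T_{b/4}$. Lemma~\ref{lem:apriori} gives
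\begin{equation}\label{range}
-0.35\,b\le g_0\le-0.15\,b,\qquad0.15\,b\le g_\infty\le0.35\,b .
\end{equation}
In particular $|g_j|\le0.35\,b$ for all $j$. We have $|(\varphi*g_j)'|\le Cb/h$ and $|\partial_s\zeta|\le2\delta\gamma$. By \eqref{T}, each $g_j$ therefore has Lipschitz constant at most $C(b/h+\delta)\le1/2$.

We claim that
\begin{equation}\label{chain}
S(g_{j+1})\subseteq\Phi(S(g_j)).
\end{equation}
Let $i=x(y,s)$ be a pixel with $y\le g_{j+1}(s)$. Then $i\in B(z,R-3b)$. If $y<-b$, Lemma~\ref{lem:field} gives
\[
a_i+\lambda(P\chi_{S(g_j)})_i\ge\nu-\Theta+\gamma b/2-\nu/8\ge\nu/2 .
\]
If $y\ge-b$, we use that $\zeta(y,s)-\gamma y$ decreases in $y$. Lemma~\ref{lem:field} and \eqref{T} then yield
\begin{align*}
a_i+\lambda(P\chi_{S(g_j)})_i
&\ge\tfrac78\nu+\zeta(g_{j+1}(s),s)+\gamma\bigl((\varphi*g_j)(s)-g_{j+1}(s)\bigr)\\
&=\tfrac78\nu+\frac\nu{2b}\Bigl(g_{j+1}(s)-\frac b4\Bigr)\ge\frac\nu2 .
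\end{align*}
This proves \eqref{chain}.

Let $S_0$ be the set $S(g_0)$ for $t=R/2$. Then $S_0\subseteq S(g_1)\subseteq\Phi(S_0)$. So the $S_j$ increase within a set of at most $4R^2$ pixels, and $\Phi(S_\infty)=S_\infty$.

Suppose that $S_\infty$ contains the set $S(g_0)$ belonging to a radius $t$. By \eqref{chain} it contains all $S(g_j)$, and by \eqref{range} it contains $B(z,t+b/8)$. Again by \eqref{range}, this disc contains the set $S(g_0)$ belonging to the radius $t+b/4$. Induction over $t=R/2,\ R/2+b/4,\dots$ up to $R-4b$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\ell^*=k$ on $B(z,R)$. By Lemma~\ref{lem:comp} and \eqref{mean} we have $u^{(0)}=0$, $u^{(r)}\ge-\lambda$ and
\begin{equation}\label{super}
u_i^{(r+1)}\ge\min\{\lambda,\ a_i+u_i^{(r)}+(Pu^{(r)})_i\}\qquad\text{for }i\in B(z,R-2b).
\end{equation}

\paragraph{Leaving the barycenter.}
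Let $r_0\coloneqq2+\lceil\log_2(\lambda/\nu)\rceil$. We have $|a_i|\le2\Theta$ and
\[
\lambda/\nu=\kappa X/\Lambda,\qquad\Theta/\lambda\le CX^{-1/3}/(\kappa\Lambda),\qquad h/R=\Lambda/X .
\]
For large $X_0$ it follows that $\lambda\ge\nu$, $2r_0\Theta\le\lambda/8$ and $2h(r_0+2)\le R/2$.

Define $\theta_0\coloneqq0$ and $\theta_{r+1}\coloneqq\min\{2\theta_r+r\nu/2,\ \lambda/2\}$. We claim that
\[
u^{(r)}\ge ra+\theta_r\quad\text{on }B(z,R-2hr),\qquad r\le r_0 .
\]
This is clear for $r=0$. The weights $\rho_{i,j}$ vanish for $|i-j|\ge2h$. So the claim for $r$ and Lemma~\ref{lem:noise} i) imply on the next disc that
\[
a+u^{(r)}+Pu^{(r)}\ge(r+1)a+2\theta_r+r\,Pa\ge(r+1)a+\theta_{r+1}.
\]
The right-hand side is at most $\lambda$, so \eqref{super} gives the claim for $r+1$.

Since $\theta_r\ge\min\{2^{r-3}\nu,\lambda/2\}$ for $r\ge2$, we have $\theta_{r_0}=\lambda/2$. Hence $u^{(r_0)}\ge3\lambda/8$ on $B(z,R-2hr_0)$. Two more applications of \eqref{super}, with $a\ge-\lambda/8$, give the lower bounds $5\lambda/8$ and $\lambda$ on the next two discs. Thus $u^{(r_0+2)}=\lambda$ on $B(z,R/2)\supseteq S_0$.

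\paragraph{Moving to the edge.}
Suppose that $u^{(r)}=\lambda$ on $S_j$. Then $u^{(r)}\ge\lambda\chi_{S_j}$, and \eqref{super} gives
\[
u^{(r+1)}\ge\min\{\lambda,\ u^{(r)}+\nu/2\}\quad\text{on }S_{j+1}\supseteq S_j .
\]
So $u$ remains equal to $\lambda$ on $S_j$ forever, and it reaches $\lambda$ on $S_{j+1}$ within $\lceil4\lambda/\nu\rceil$ further steps. By Lemma~\ref{lem:grow} we obtain $u^{(r)}=\lambda$ on $B(z,R-5b)$ as soon as
\[
r\ge r_0+2+4R^2\lceil4\lambda/\nu\rceil .
\]
This number is at most $R^3$. The event of Lemma~\ref{lem:noise} is the same for all discs, so the theorem follows.\qed

\begin{remark}\label{rem:ext}
The proof gives two extensions.
\begin{enumerate}
\item \emph{Larger radii.} Suppose that only the pixels of a sublattice of spacing $\Delta\le b/\Lambda$ can be observed, each with probability $p\Delta^2$. The sampling enters the proof in two places. Lemma~\ref{lem:noise} needs that a union of discs of radius at least $b$ contains on average at most $Cp$ observed pixels per unit area, and this remains true. Inequality \eqref{mean} needs $\sum_j\alpha_{i,j}\mathbb P(j\in\cV)\ge p$, which now holds up to a factor $1-C\Delta/b\ge1/2$. So Theorem~\ref{thm:main} holds with $\mu/2$ in place of $\mu$.

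Now let $n$ be large and $q\le R\le\min\{q^2,N/4\}$. Refine the grid by the factor $\Delta=\lceil R/q\rceil$ and declare the new pixels missing. This multiplies $R$ by $\Delta$, and $q$ by a number between $4\Delta^2$ and $8\Delta^2$. All conditions then hold. For $R>q^2$ use the radius $q^2$. Measured in original pixels, the uncertain layer therefore has width
\[
C\max\{1,\ q^{2/3}R^{-1/3}\}\qquad\text{for all }X_0\sqrt q\le R\le N/4 .
\]
\item \emph{Pairwise margins.} For $K\ge3$ and strong noise, \eqref{margin} may fail although the correct prior beats each single competitor by $\mu$ on average. In this case run the two-label filter for every pair of labels. The proof uses \eqref{margin} only inside the disc under consideration. So with probability at least $1-K^2n^{-2}$, the true label wins all its contests on $\cC(R,5b)$.
\end{enumerate}
\end{remark}

\section{Relation to the Potts Model}\label{sec:potts}

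The parameter $\lambda$ is the regularization weight of the Potts energy
\[
\mathcal E(\ell)\coloneqq\sum_i\bar d_{i,\ell(i)}+\frac\lambda2\sum_{i,j}\rho_{i,j}\,\mathbf 1\{\ell(i)\ne\ell(j)\}.
\]
Indeed, let $W_j=v_{\ell(j)}$ for all $j$. For $l\neq k=\ell(i)$, Step 1 gives
\[
\beta^{-1}\log(U_{i,k}/U_{i,l})=\lambda+\lambda\rho_{i,i}+\mathcal E(\ell')-\mathcal E(\ell),
\]
where $\ell'$ arises from $\ell$ by giving pixel $i$ the label $l$. Step 2 returns $v_k$ if this is at least $\lambda$ for all $l\ne k$. So every \emph{local minimizer} of $\mathcal E$, i.e., every labeling that cannot be improved at a single pixel, is a fixed point of the filter.

Iterated conditional modes \cite{Bes} changes one pixel at a time, strictly decreasing $\mathcal E$, until it reaches a local minimizer. It is a sequential relative of threshold dynamics with a data term \cite{ET}. Lemma~\ref{lem:grow} shows that there are no harmful local minimizers near the true labeling.

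\begin{corollary}\label{cor:icm}
Under the assumptions of Theorem~\ref{thm:main}, the following holds with probability at least $1-n^{-2}$ for all discs $B(z,R)$ on which $\ell^*$ has a constant value $k$.
\begin{enumerate}
\item Every local minimizer of $\mathcal E$ that equals $k$ on $B(z,R/2)$ equals $k$ on $B(z,R-5b)$.
\item Start iterated conditional modes from $\ell(i)\in\arg\min_l\sum_j\rho_{i,j}\bar d_{j,l}$. Then, for any order of the updates, the result equals $k$ on $B(z,R-5b)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E\coloneqq\{\ell=k\}$ and $i\in\Phi(E)$. Keep all other pixels fixed. By \eqref{mean}, any label $l\ne k$ at $i$ costs at least
\[
a_i+\lambda\sum_{j\ne i}\rho_{i,j}\chi_E(j)\ge\nu/2-\lambda\rho_{i,i}>0
\]
more than the label $k$. Here we used $\lambda\rho_{i,i}\le C\gamma/h\le C\kappa\nu/h$. So a local minimizer satisfies $\Phi(E)\subseteq E$. If in addition $S_0\subseteq E$, then $S_\infty\subseteq E$. This proves i).

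In ii) the initial labeling equals $k$ on $B(z,R/2)$, by \eqref{mean} and $Pa\ge\nu/2$. As long as $S_0\subseteq E$ we have $S_0\subseteq\Phi(E)$, so no update can change a pixel of $S_0$. We conclude as in i).
\end{proof}

\section{Optimality and Examples}\label{sec:ex}

\paragraph{Lower bounds.}
We use two labels with the discrete metric. An observed pixel shows its true label with probability $(1+\mu)/2$, where $\mu\le1/2$. Then \eqref{margin} holds with equality. The next theorem is the argument of \cite{KT} transferred to our model.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $N$ be large, $q\le N^{3/2}$, $\sqrt q\le R\le N/8$ and $w\coloneqq cq^{2/3}R^{-1/3}\ge1$. Then for every estimator there is a labeling $\ell^*$ such that, with probability at least $1/2$, some pixel of $\cC(R,w)$ is misclassified.
\end{theorem}

\begin{proof}
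Let $L_0\coloneqq9\sqrt{Rw}\le N^{5/6}$, and take $J\coloneqq\lfloor N/L_0\rfloor$ consecutive intervals of length $L_0$ on the first axis, starting at $0$. Let $g_j(x_1)\coloneqq4w\sin^2(\pi x_1/L_0)$ on the $j$-th interval, and $g_j\coloneqq0$ elsewhere. Then $|g_j''|\le1/R$ almost everywhere. The labeling $\ell_j$ equals $1$ for $-N/2<x_2\le g_j(x_1)$ and $2$ otherwise.

Let $i_j$ be a pixel nearest to the point at height $2w$ above the midpoint of the $j$-th interval. At these midpoints all graphs have horizontal tangents, and they can be touched from both sides by discs of radius $R$. So $i_j$ lies in $\cC(R,w)$ for each of the $J$ labelings, and it has the label $1$ only for $\ell_j$. An estimator that is correct on the core thus identifies $j$.

Each $\ell_j$ differs from the labeling with a straight edge in at most $10wL_0=90c^{3/2}q$ pixels. Each such pixel contributes $p\mu\log\frac{1+\mu}{1-\mu}\le3p\mu^2$ to the Kullback--Leibler divergence of the data. The total is at most $270c^{3/2}\log n\le\frac14\log J$ for small $c$. By Fano's inequality, the average probability of error is at least $1-\frac14-\log2/\log J\ge\frac12$.
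\end{proof}

The iteration is needed for this rate, as the following comparison shows.

\begin{remark}
In the same model, consider the one-step rule $\arg\min_k\bar d_{i,k}$ with an arbitrary radius $1\le b\le N/8$. Take a straight horizontal edge and a pixel at distance $y\ge1$ from it. The vote for the true label has mean at most $Cp\mu y/b$, by symmetry of the weights. Its variance is of order $p/b^2$.

Let $y\le c/(\mu\sqrt p)$ with a small absolute $c$. If $pb^2$ exceeds a large constant, then by the Berry--Esseen theorem the vote is negative with probability at least $1/4$. Otherwise, with probability at least $\exp(-Cpb^2)$, no pixel in the window shows the true label. So for every window, a layer of relative width of order $m^{-1/2}$ is misclassified or undecided with constant probability per pixel.
\end{remark}

\paragraph{Gaussian noise.}
Let the priors be $0,1\in\RR$, and add Gaussian noise of standard deviation $\sigma\ge1$. For the prior $0$, the margin is $1-2f_j$ truncated to $[-1,1]$, and the other case is symmetric. Hence $\mu\asymp1/\sigma$ and $q\asymp\sigma^2\log n/p$. For $R$ proportional to $N$, Theorem~\ref{thm:main} and Remark~\ref{rem:ext} locate the edges up to the relative error
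\[
C\max\bigl\{(\sigma^2\log n/(pn))^{2/3},\ 1/N\bigr\}.
\]

\paragraph{Corners, junctions and unknown curvature.}
One run of the filter is tuned to one radius, but runs with different radii can be merged. Let
\[
R_0\coloneqq X_0\sqrt q,\qquad R_{\max}\coloneqq\min\{q,N/4\},\qquad w(R)\coloneqq5\Lambda q^{2/3}R^{-1/3},
\]
and assume $R_0\le R_{\max}$. For each $R_j\coloneqq2^jR_0\le R_{\max}$, let $\ell_j$ be the labeling $\arg\max_kW_{i,k}$ given by Theorem~\ref{thm:main}, and let $w_j\coloneqq w(R_j)$. Define $\hat\ell_0\coloneqq\ell_0$ and
\[
\hat\ell_j(i)\coloneqq
\begin{cases}
\hat\ell_{j-1}(i)&\text{if }\hat\ell_{j-1}\text{ is constant on }B(i,2w_j),\\
\ell_j(i)&\text{otherwise.}
\end{cases}
\]
Let $\hat\ell$ be the last of these labelings.

\begin{corollary}\label{cor:casc}
Assume \eqref{margin}. With probability at least $1-1/n$, we have $\hat\ell=\ell^*$ on $\cC\bigl(R,12\,w(\min\{R,R_{\max}\})\bigr)$ simultaneously for all $R\in[R_0,N/2]$.
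\end{corollary}

\begin{proof}
By a union bound we may assume that all runs succeed. Let $\ell^*=k$ on $B(z,R)$, and let $J$ be the largest index with $R_J\le R$. For $j\le J$ we have $B(z,R-w_j)\subseteq\cC(R_j,w_j)$, so $\ell_j=k$ on this disc.

By induction the same holds for $\hat\ell_j$. Indeed, $w_{j-1}=2^{1/3}w_j$. So for $i\in B(z,R-w_j)$, the disc $B(i,2w_j)$ contains a pixel of $B(z,R-w_{j-1})$, where $\hat\ell_{j-1}=k$. Both cases of the definition therefore give $k$.

Each later step $j>J$ shrinks the disc on which the label is $k$ by at most $2w_j$. Finally,
\[
w_J+2\sum_{j>J}w_j\le9w_J\le12\,w(\min\{R,R_{\max}\}).\qedhere
\]
\end{proof}

\begin{example}
Let $\ell^*$ be sampled from a fixed partition of the unit torus. Suppose that its boundary consists of finitely many $C^2$ curves that meet only at end points and at nonzero angles. In this example the constants depend on the partition. Let $N\le q\le cN^2$.

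Consider a pixel at distance $y$ from the boundary and at distance $D$ from the nearest end point, with $D\coloneqq N$ if there is none. It lies at depth $\min\{y,cD\}$ in a disc of radius $cD$ inside its segment. By Corollary~\ref{cor:casc} it can be misclassified only if $D\le CR_0$ or $y\le Cw(D)$. The part of the boundary at distance between $D$ and $2D$ from the end points has length $O(D)$. Summing over dyadic $D\le N$, we find at most
\[
Cq+C\sum_DD\,w(D)\le Cq^{2/3}N^{2/3}
\]
misclassified pixels. This is a fraction $C(\log n/m)^{2/3}$ of the image. So corners and junctions do not affect the rate.
\end{example}

\section{Conclusions}\label{sec:concl}

With a positive $\varepsilon$, the multiplicative filter with data factor reaches the correct vertices of the $\varepsilon$ probability simplex in finitely many steps, except in a layer along the edges. No method can make this layer thinner by more than a constant factor. The number $\log(1/\varepsilon)$ acts as a Potts weight and selects the resolved radius of curvature. Round windows suffice because the moving edge itself averages the data in the right direction.

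We have not optimized the constants, and we make no claim about convergence inside the layer. The following questions remain open.
\begin{enumerate}
\item Which rate does the filter attain without the factor $A_{i,k}$, or with $\alpha=\rho$?
\item The bound $R^3$ on the number of iterations is crude. What is the true order?
\item Does a similar result hold for volume data? Lemma~\ref{lem:apriori} uses that fronts are one-dimensional.
\end{enumerate}

\end{document}
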